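# Sharp Limits for Aggregated Cuts, Path Formulations and Approximation in Networks with Unsplittable Node Flows

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how well relaxations and efficient algorithms approximate network flows under the *no-split no-merge* (NSNM) requirement of unit train scheduling. Arcs have zero lower bounds and capacities in $[1,\rho]$. Suppose first that every node except the source and the sink is NSNM. We aggregate nodes in all possible ways into at most $p$ NSNM supernodes and intersect the resulting convex hulls. For every fixed $p\ge1$, this closure has worst-case gap $\Theta(\sqrt\rho)$ when arc rewards are arbitrary in sign. For throughput maximization, its worst-case gap is $\Theta(\rho^{1/j})$, where $j=\max\{2,\lfloor\log_2(p+2)\rfloor\}$. In contrast, the path formulation has worst-case gap exactly $1+\ln\rho$, and a simple algorithm attains this ratio. For every fixed rational $\rho>1$, attaining a better ratio is NP-hard, even for throughput on acyclic networks. When intermediate nodes may resize trains, the approximation threshold becomes exactly $\rho$.

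**Keywords:** Network optimization; Unit trains; Cutting planes; Integrality gaps; Hardness of approximation.

## 1 Introduction

We study flows in which certain nodes must forward each incoming arc flow, unchanged, on a separate outgoing arc. We ask how much of this requirement cutting planes, path formulations and polynomial-time algorithms can capture on a whole network.

### 1.1 Motivation

A unit train keeps its cars between the yards equipped to rebuild it. Davarnia, Richard, İçyüz-Ay and Taslimi [5] model this restriction as the NSNM requirement and derive inequalities for a single node. They observe that a set of NSNM nodes behaves like one NSNM node, so their inequalities also apply to aggregations. In their experiments, aggregating two or three nodes improves the bounds markedly, and cutting planes compare favorably with column generation on a path formulation. They propose richer multi-node structures as the next step.

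This leaves three questions. How strong would the cuts be if all aggregations, and all structures made of several aggregated nodes, were convexified exactly? Would they match the path formulation? Could another efficient method do better than both?

### 1.2 Literature Review

The closest work is [5]. Salemi and Davarnia [14] later solved a stochastic version of its model with decision diagrams. We know of no published bounds on the gaps of these relaxations, or of a published approximation threshold for NSNM flows.

Contracting a network to a few nodes is a standard source of inequalities in network design; see [1]. We compare families of inequalities by their worst-case strength, as Goemans [10] did for the traveling salesman problem.

Our algorithm uses known ideas. Restricting all paths to a common flow value appears in the work of Baier, Köhler and Skutella [3] on $k$-splittable flows. The logarithmic analysis is familiar from uniform pricing; see [11].

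Strong inapproximability results for disjoint paths [12] and for single-sink unsplittable and priority flows [15] build on the hardness of finding two disjoint paths. That problem is polynomial on acyclic networks [8], which include the time-space networks of train scheduling. We therefore reduce from independent sets, as [4] does for disjoint paths with many terminal pairs. Letting one class of paths block arcs needed by another goes back to [6]. The triangular arrangement in one of our reductions comes from [9, 12].

### 1.3 Contribution

For networks with zero lower bounds, capacities in $[1,\rho]$ and no intermediate build locations, we obtain the following worst-case gaps. Here $p$ is fixed and $j=\max\{2,\lfloor\log_2(p+2)\rfloor\}$.

| Relaxation | Arbitrary rewards | Throughput |
|---|---|---|
| Aggregations involving boundedly many nodes | $\rho$ | $\rho$ |
| All aggregations into at most $p$ supernodes | $\Theta(\sqrt\rho)$ | $\Theta(\rho^{1/j})$ |
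| Path formulation | $1+\ln\rho$ | $1+\ln\rho$ |

All these lower bounds hold on acyclic networks. The second row is Theorem 1 in Section 2. It shows that the throughput exponent improves only at $p=6,14,30,\dots$, and that no fixed $p$ matches the path formulation. It applies to the exact convex hulls, so it limits every family of cuts derived from such structures.

Theorem 2 in Section 3 shows that $1+\ln\rho$ is also the best ratio achievable in polynomial time unless P = NP. With build locations, the best ratio is $\rho$. These are worst-case results, and they do not contradict the experiments of [5].

**Notation.** The network $G=(V,A)$ has $m$ arcs, possibly parallel, with capacities $1\le u_e\le\rho$. No arc enters the source $s$ or leaves the sink $t$. The NSNM nodes form a set $\bar V\subseteq V\setminus\{s,t\}$. The remaining nodes other than $s$ and $t$ are *build locations*. In particular, a supply node that can divide a limited supply is a build location.

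The arcs entering and leaving $E\subseteq V$ are denoted by $\delta^-(E)$ and $\delta^+(E)$. A *flow* is a nonnegative arc vector balanced outside $\{s,t\}$. Its *throughput* $|x|$ is the amount leaving $s$. We write $\mathcal L$ for the set of flows with $x\le u$.

## 2 Polyhedral Analysis

The proofs of all results are given in the Appendix.

A vector $x$ satisfies NSNM at $E\subseteq\bar V$ if its positive values on $\delta^-(E)$ and on $\delta^+(E)$ form the same multiset. An *NSNM flow* is a point of $\mathcal L$ that satisfies NSNM at every node of $\bar V$. Matching equal values at these nodes decomposes it into arc-disjoint trails of constant value. We call these trails *trains* and their values *sizes*.

Given rewards $r\in\mathbb Q^A$, let $z^*$ be the maximum of $r^\top x$ over NSNM flows. This is the model of [5] in the form with zero lower bounds given in its Appendix C. When $z^*>0$, the *gap* of a relaxation is its optimal value divided by $z^*$. The *worst-case gap* over a class of instances is the supremum of these ratios.

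### 2.1 Aggregated and Path Relaxations

Let $\mathcal E$ be a family of disjoint subsets of $\bar V$, called *supernodes*. Let $\mathcal S_{\mathcal E}$ be the set of vectors $0\le x\le u$ that satisfy NSNM at every member of $\mathcal E$. We define

$$\mathcal C_p=\mathcal L\cap\bigcap_{|\mathcal E|\le p}\operatorname{conv}(\mathcal S_{\mathcal E}).$$

Supernodes may have any size and need not be connected. Thus $\mathcal C_1$ already satisfies every aggregated inequality of [5].

Next, let $P$ range over the paths with ends outside $\bar V$ and interior in $\bar V$, and over the cycles with at most one node outside $\bar V$. Let $\kappa(P)$ be the least capacity on $P$. The *path relaxation* $\mathcal Q$ consists of the points $x\in\mathcal L$ that can be written as

$$x=\sum_P\xi_P\,\kappa(P)\,\mathbf 1_P,\qquad \xi\ge0,\qquad \sum_{P\ni e}\xi_P\le1\quad\forall e\in A. \tag{1}$$

This is the LP (23a)–(23d) of [5], with cycles included. Grouping paths by $\kappa(P)$ turns it into a polynomial-size LP with one commodity per capacity value.

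For $\tau>0$, let $\Lambda(\tau)$ be the maximum of $r^\top y$ over flows $y\le\mathbf 1$ that use only arcs of capacity at least $\tau$. Some optimal $y$ is integral, and then $\tau y$ is an NSNM flow. Hence

$$z^U:=\max_{\tau>0}\tau\Lambda(\tau)\le z^*. \tag{2}$$

It suffices to let $\tau$ range over the capacities. An NSNM flow of value $z^U$ can therefore be found with at most $m$ minimum cost flow computations.

**Proposition 1.** *Every $x\in\mathcal L$ satisfies $r^\top x\le\rho z^U$. If there are no build locations, every $x\in\mathcal Q$ satisfies $r^\top x\le(1+\ln\rho)z^U$. If, in addition, the objective is throughput, every $x\in\mathcal Q$ satisfies $|x|\le(1+\ln m)z^U$.* □

The next two examples show when the factor $\rho$ cannot be improved. In both, $\rho=a/b$ with $a$ and $b$ positive integers.

**Example 1.** Take NSNM nodes $v_1,\dots,v_n$. Join $s$ to $v_1$ by $b$ arcs of capacity $\rho$, each $v_i$ to $v_{i+1}$ by $a$ arcs of capacity $\rho$, and $v_n$ to $t$ by $a$ arcs of capacity 1. The optimal throughput is $b$.

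Let $x$ equal $\rho$ on the arcs leaving $s$ and 1 elsewhere, so that $|x|=a$. Suppose that some $v_i$ lies in no member of $\mathcal E$. Send $b$ trains of size $\rho$ up to $v_i$, and $a$ trains of size 1 from there on. Averaging over the choices of parallel arcs shows that $x\in\operatorname{conv}(\mathcal S_{\mathcal E})$. Aggregations that involve fewer than $n$ nodes thus leave a gap of $\rho$.

**Example 2.** Join $s$ to one NSNM node by $b$ arcs of capacity $\rho$. Join this node to each of $a$ build locations by an arc of capacity $\rho$, and each build location to $t$ by an arc of capacity 1. At most $b$ build locations receive flow, so $z^*=b$. Averaging over the ways to send $b$ full trains gives each build location one unit. Hence $\mathcal Q$ and every $\mathcal C_p$ have gap $\rho$.

In view of Example 2, we impose the following for the rest of Section 2.

**Assumption 1.** *There are no build locations.*

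### 2.2 Threshold Inequalities

For $E\subseteq\bar V$ and $\tau>0$, consider the convex inequality

$$\sum_{e\in\delta^-(E)}\min\{1,\tau/u_e\}\,x_e\ \le\sum_{e\in\delta^+(E)}\min\{x_e,\tau\}, \tag{3}$$

together with its reverse, in which $\delta^-$ and $\delta^+$ are exchanged.

**Proposition 2.** *These inequalities are valid for $\mathcal C_1$. For a given $\tau$, a point $x\in\mathcal L$ satisfies them for all $E$ if and only if there is a flow $f^\tau$ with*

$$\min\{1,\tau/u_e\}\,x_e\le f^\tau_e\le\min\{x_e,\tau\}\qquad\forall e\in A. \tag{4}$$

*In that case, $h^\tau=x-f^\tau$ is a flow with $h^\tau_e\le\max\{u_e-\tau,0\}$.* □

For each $\tau$, the inequalities for all aggregations can thus be separated by one maximum flow computation, or imposed with $m$ extra variables.

Call a network *two-way* if its arcs between NSNM nodes can be paired into opposite arcs of equal capacity. On such networks, the threshold inequalities are already strong.

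**Proposition 3.** *For throughput on a two-way network, the gap of $\mathcal C_1$ is at most $1+4\lceil\ln\rho\rceil$.* □

### 2.3 The Strength of Multi-Node Aggregations

On general directed networks, the gap is a power of $\rho$.

**Theorem 1.** *Fix $p\ge1$ and let $j=\max\{2,\lfloor\log_2(p+2)\rfloor\}$. Under Assumption 1, the following statements hold, with implied constants that depend only on $p$.*

*(i) For arbitrary rewards, the gap of $\mathcal C_p$ is at most $2\sqrt\rho-1$. Its worst-case gap is $\Theta(\sqrt\rho)$, even on acyclic networks with rewards in $\{0,\pm1\}$.*

*(ii) For throughput, the gap of $\mathcal C_p$ is at most $j\rho^{1/j}-j+1$. Its worst-case gap is $\Theta(\rho^{1/j})$, even on acyclic networks.*

*(iii) For throughput with at most $m$ arcs and unrestricted $\rho$, the worst-case gap of $\mathcal C_p$ is $\Theta(m^{1/j})$ on general networks and $\Theta(m^{1/(j+1)})$ on acyclic networks.* □

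The lower bounds come from small colored graphs. An arc of color $i$ will obstruct trains of size about $K^i$, for a large integer $K$. Every profitable route must cross every color, but merging two nodes removes the obstruction.

Formally, consider a connected digraph $D$ whose arcs have colors in $\{0,\dots,j\}$. Let $\sigma$ and $\theta$ be nodes of $D$. Let $\bar y$ be the incidence vector of a directed $\sigma$–$\theta$ path, or of a cycle if $\sigma=\theta$, that has exactly one arc of each color. For an arc vector $y$ of any sign, let $\partial y$ give inflow minus outflow at each node. We call $D$ a *$p$-template* if it has two properties.

**(T1)** Every $y$ with $\partial y=0$ has the same sum over each color class.

**(T2)** There are $p+2$ *marked* nodes such that, for any two of them $v\ne w$, we can write $\bar y=y^0+\dots+y^j$, where $y^i$ is rational, vanishes on color $i$, and satisfies

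$$\partial y^i=\alpha_i(\mathbf e_w-\mathbf e_v)+\beta_i(\mathbf e_\theta-\mathbf e_\sigma) \tag{5}$$

for rational numbers $\alpha_i$ and $\beta_i\ge0$ with $\sum_i\beta_i=1$.

**Proposition 4.** *(i) For every $p\ge1$, there is a $p$-template with three colors.*

*(ii) For $j\ge2$ and $p\le2^{j+1}-3$, the cube $\{0,1\}^{j+1}$, with edges directed upward and colored by coordinate, is a $p$-template with $\sigma=\mathbf 0$ and $\theta=\mathbf 1$.* □

**Proposition 5.** *Fix a $p$-template with $j+1$ colors. For every integer $K\ge2$, there are a network $G_K$ with $O(K^j)$ arcs and an acyclic network $G'_K$ with $O(K^{j+1})$ arcs on which $\mathcal C_p$ has gap $\Omega(K)$. Both satisfy Assumption 1, have capacities in $[1,K^j]$, and have rewards in $\{0,\pm1\}$. For the cube, the same holds with the throughput objective.* □

## 3 Computational Complexity

By Proposition 1, the best flow with a single train size approximates the optimum within $\rho$. Without build locations, it does so within $1+\ln\rho$. Both guarantees are optimal.

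**Theorem 2.** *Consider throughput maximization on acyclic networks. Fix a rational $\rho>1$ and $\varepsilon>0$.*

*(i) Without build locations, approximation within $1+\ln\rho-\varepsilon$ is NP-hard. Unconditionally, the worst-case gap of $\mathcal Q$ on these instances is $1+\ln\rho$.*

*(ii) With build locations, approximation within $\rho-\varepsilon$ is NP-hard.*

*(iii) Without build locations and with $\rho$ unrestricted, approximation within $c\ln m$ is NP-hard for some constant $c>0$.* □

The worst-case gap is monotone in $\rho$, so its value in (i) extends to irrational $\rho$.

The reductions share one gadget. Its arcs are *heavy* or *light*, and it has a heavy entry, a heavy exit, a light entry and a light exit. We write $\alpha(H)$ for the independence number of a graph $H$.

**Proposition 6.** *Let $H$ be a graph with $\nu$ vertices and at least one edge, and let $a,n,k$ be positive integers. In time polynomial in $\nu,a,n,k$, one can construct an acyclic gadget $\Gamma(n,k)$ with the following properties.*

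*(i) If $\alpha(H)\ge a$, there are $an$ paths of heavy arcs from the heavy entry to the heavy exit, and $k$ paths from the light entry to the light exit, all arc-disjoint.*

*(ii) If $H$ is the complete graph on $2a$ vertices, there are random paths of the same numbers and types, not necessarily disjoint, that use each arc at most once in expectation.*

*(iii) If a family of arc-disjoint paths from entries to exits has more than $n\alpha(H)$ members that use only heavy arcs, then it has at most $an+\nu$ members.* □

# Appendix

## A Proofs

### A.1 Proof of Proposition 1

*Proof.* For $x\in\mathcal L$, the flow $x/\rho$ is feasible in the definition of $\Lambda(1)$. Hence $r^\top x\le\rho\Lambda(1)\le\rho z^U$.

Suppose there are no build locations, and write $x\in\mathcal Q$ as in (1). The flow $y^\tau=\sum_{\kappa(P)\ge\tau}\xi_P\mathbf 1_P$ is feasible in the definition of $\Lambda(\tau)$, and $x=\int_0^\rho y^\tau\,d\tau$. Therefore

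$$r^\top x\le\int_0^\rho\Lambda(\tau)\,d\tau\le\Lambda(1)+\int_1^\rho\frac{z^U}{\tau}\,d\tau\le(1+\ln\rho)z^U.$$

For throughput, $\Lambda$ takes values in $\{0,\dots,m\}$, and $\Lambda(\tau)\ge l$ implies $\tau\le z^U/l$. The integral of $\Lambda$ is then at most $\sum_{l=1}^m z^U/l\le(1+\ln m)z^U$. □

### A.2 Proof of Proposition 2

*Proof.* If $x$ satisfies NSNM at $E$, the sums of $\min\{x_e,\tau\}$ over $\delta^-(E)$ and $\delta^+(E)$ agree. Moreover, $\min\{1,\tau/u_e\}x_e\le\min\{x_e,\tau\}$ for $0\le x_e\le u_e$. This gives (3) and its reverse on $\mathcal S_{\{E\}}$. Their right-hand sides are concave, so they also hold on the convex hull.

Hoffman's theorem [13] states that a circulation between bounds $l\le l'$ exists if and only if $l(\delta^-(E))\le l'(\delta^+(E))$ for every node set $E$. Apply it to the bounds (4) after identifying $s$ and $t$. Sets that avoid the identified node give (3), and their complements give the reverse inequalities. The bound on $h^\tau$ follows from (4) and $x_e\le u_e$. □

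### A.3 Proof of Proposition 3

For throughput, the max-flow min-cut theorem gives a set $S(\tau)$ that contains $s$ but not $t$ and is left by exactly $\Lambda(\tau)$ arcs of capacity at least $\tau$. We use these sets here and in Section A.6.

*Proof.* Let $x\in\mathcal C_1$, $L=\lceil\ln\rho\rceil$ and $\tau_i=\exp(i)$. By (4), we have $f^{\tau_L}=x$ and $|f^{\tau_0}|\le\Lambda(1)\le z^*$.

The vector $f^{\tau_{i+1}}-f^{\tau_i}$ vanishes on arcs of capacity below $\tau_i$, and its entries lie in $[-\tau_i,\tau_{i+1}]$. An arc entering $S(\tau_i)$ joins two NSNM nodes, so it is paired with a leaving arc. At most $\Lambda(\tau_i)$ entering arcs therefore have capacity at least $\tau_i$. Measuring throughput across $S(\tau_i)$ and using (2) gives

$$|f^{\tau_{i+1}}|-|f^{\tau_i}|\le(\tau_{i+1}+\tau_i)\Lambda(\tau_i)\le4z^*.$$

Summing over $i=0,\dots,L-1$ proves the claim. □

### A.4 Proof of Proposition 4

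*Proof.* (i) Take nodes $1,\dots,p+2$, all marked. Give arc $(z,z+1)$ the color $z\bmod2$, and give arc $(z+2,z)$ the color 2. Let $\Delta_z$ be the incidence vector of the directed triangle on $z,z+1,z+2$. Set $\sigma=\theta=1$ and $\bar y=\Delta_1$.

The $p$ triangles are linearly independent, and $\ker\partial$ has dimension $p$, so they form a basis of it. Each has one arc of each color. The sum of a circulation over any color is thus the sum of its coordinates in this basis. We call this number its *weight*. This proves (T1).

The circulations of weight zero are spanned by the vectors $\Delta_z-\Delta_{z+1}$. Each of these avoids the color of the shared arc $(z+1,z+2)$.

Fix $v<w$. We construct signed unit flows $q$ and $q'$ from $v$ to $w$, each avoiding some color. Let $q$ follow the arcs $(z,z+1)$, so that it avoids color 2. If $w-v\ge2$, let $q'$ traverse arcs of color 2 backward, followed by at most one arc $(z,z+1)$. If $w=v+1$, let $q'$ traverse backward the other two arcs of a triangle containing $(v,w)$.

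In both cases, $q'$ avoids color 0 or color 1 and has a nonzero sum over color 2. Hence $q-q'$ is a circulation of nonzero weight. It follows that $\bar y$ is a rational combination of $q$, $q'$ and the vectors $\Delta_z-\Delta_{z+1}$. Assigning each term to a color that it avoids gives (5). Since $\sigma=\theta$, we may take $\beta=(1,0,0)$.

(ii) Let $\bar y$ be any directed path from $\mathbf 0$ to $\mathbf 1$. Each color class is a directed cut, so a circulation sums to zero over it. This proves (T1).

Mark any $p+2$ nodes other than $\theta$. For marked nodes $v\ne w$, the vector $d=w-v\in\{-1,0,1\}^{j+1}$ is not constant. Choose $i'$ and $i''$ with $d_{i'}<d_{i''}$, so that $d_{i'}\le0\le d_{i''}$. Set

$$\alpha_{i'}=-\alpha_{i''}=\frac1{d_{i''}-d_{i'}},$$

set the other $\alpha_i$ to zero, and let $\beta_i=-\alpha_id_i$. Then $\beta\ge0$, $\sum_i\beta_i=1$ and $\sum_i\alpha_i=0$.

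Deleting color $i$ leaves the two components $\{z_i=0\}$ and $\{z_i=1\}$. The right-hand side of (5) sums to zero on each, because $\alpha_id_i+\beta_i=0$. Hence (5) has a rational solution $y^i$ that avoids color $i$.

The difference $\bar y-\sum_iy^i$ is a circulation, and the cycle space of a cube is spanned by its square faces. A square uses two of the $j+1\ge3$ colors. Add each square term of this difference to some $y^i$ whose color it avoids. This gives (T2). □

### A.5 Proof of Proposition 5

*Proof.* Fix one decomposition (T2) for each marked pair. Choose a positive integer $N$ that makes all $Ny^i_a$ and $N\beta_i$ integral, and an integer $M\ge N$ that bounds all $|Ny^i_a|$. Let $b=2M|A(D)|$. These constants do not depend on $K$. Put $R=K^j$. A *bundle* is a set of $(j+1)bR$ parallel arcs of capacity $R$. We proceed in four steps.

**(1) The network $G_K$.** Its NSNM nodes are the nodes of $D$. Replace each arc $a$ of $D$, of color $\chi(a)$, by

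- $MK^{j-i}$ *forward* arcs of capacity $K^i$, for each $i\ne\chi(a)$, and
- one *backward* bundle in the opposite direction.

Add *terminal* bundles from $s$ to $\sigma$ and from $\theta$ to $t$. Give reward $1$ to the forward arcs of color 0, reward $-1$ to the backward arcs of color 0, and reward 0 to all other arcs. The network has $O(R)$ arcs.

Let $\bar x$ saturate all forward arcs. Let it spread a total of $(jM-N\bar y_a)R$ evenly over the backward bundle of $a$, and a total of $NR$ evenly over each terminal bundle. The net flow along $a$ is $NR\bar y_a$. Hence $\bar x\in\mathcal L$ and $r^\top\bar x=|\bar x|=NR$.

**(2) We show that $\bar x\in\mathcal C_p$.** Let $|\mathcal E|\le p$. The members of $\mathcal E$ and the set of remaining nodes form at most $p+1$ classes. Thus two marked nodes $v,w$ lie in the same class. Use their decomposition to define a flow $x'$ as follows.

- Saturate all forward arcs.
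- In the backward bundle of $a$, put the value $K^i$ on $(M-Ny^i_a)K^{j-i}$ arcs, for each $i\ne\chi(a)$.
- In each terminal bundle, put the value $K^i$ on $N\beta_iK^{j-i}$ arcs, for each $i$.

The bundles are large enough, and their remaining arcs carry zero. Every bundle has the same total under $x'$ as under $\bar x$.

At each node, subtract the number of leaving arcs of value $K^i$ from the number of entering arcs of that value. By (5), these *excesses* form the vector

$$NK^{j-i}\alpha_i(\mathbf e_w-\mathbf e_v).$$

They sum to zero over every member of $\mathcal E$, so $x'\in\mathcal S_{\mathcal E}$. Permuting arcs within bundles preserves this property, and the average over all such permutations is $\bar x$.

**(3) We show that $z^*=O(R/K)$.** Let $x$ be an NSNM flow. Let $x^0$ keep its entries in $(0,1]$, and let $x^i$ keep its entries in $(K^{i-1},K^i]$ for $i=1,\dots,j$. By NSNM, each $x^i$ is a flow.

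Fix $i$, and let $y$ be the net flow that $x^i$ induces on the arcs of $D$. Then $y-|x^i|\bar y$ is a circulation. By (T1), the vector $y$ has the same sum over color 0 as over color $i$. Hence $r^\top x^i$ is at most the flow of $x^i$ on the forward arcs of color $i$.

No forward arc of color $i$ has capacity $K^i$. Those used by $x^i$ therefore have capacity at least $K^{i+1}$. The number of such arcs is at most

$$|A(D)|\,M\sum_{l>i}K^{j-l}\le bK^{j-i-1},$$

and each carries at most $K^i$ under $x^i$. Thus $r^\top x^i\le bR/K$, and $z^*\le(j+1)bR/K$.

Proposition 1 and $r^\top\bar x>0$ imply $z^*>0$. The gap is therefore $\Omega(K)$. For the cube, every flow has $r^\top x=|x|$, so the same holds for throughput.

**(4) The acyclic network $G'_K$.** Take NSNM nodes $(z,\ell)$ for $z\in V(D)$ and $\ell=0,\dots,K$. For each $\ell<K$, include

- a copy from $(z,\ell)$ to $(z',\ell+1)$ of each forward or backward arc $(z,z')$ of $G_K$, with the same reward;
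- terminal bundles from $s$ to $(\sigma,\ell)$ and from $(\theta,\ell)$ to $t$;
- a *waiting* bundle from each $(z,\ell)$ to $(z,\ell+1)$.

For every $z$ and $i$, also add $bK^{j-i}$ *boundary* arcs of capacity $K^i$ from $s$ to $(z,0)$, and as many from $(z,K)$ to $t$. Terminal, waiting and boundary arcs have reward zero. The network is acyclic and has $O(KR)$ arcs. Its boundary arcs have total capacity $O(R)$.

Given $\mathcal E$ with $|\mathcal E|\le p$, choose in each layer $\ell<K$ two marked nodes in the same class. Load that layer's copy of $G_K$ with the corresponding flow from step (2). At most $bK^{j-i}$ of its arcs entering $(z,\ell+1)$ have value $K^i$. Load the waiting bundle so that this number becomes exactly $bK^{j-i}$, for each $i$. Finally, saturate the boundary arcs.

The excesses at $(z,\ell)$ equal those at $z$ in the flow chosen for layer $\ell$, and the excesses in layer $K$ vanish. The resulting flow thus lies in $\mathcal S_{\mathcal E}$. Its bundle totals do not depend on the chosen pairs. Averaging within bundles therefore gives the same point for every $\mathcal E$. This point lies in $\mathcal C_p$, has reward $KNR$, and has throughput at least $KNR$.

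Now repeat step (3) for an NSNM flow in $G'_K$, summing over layers to define $y$. For some $\phi$, the vector $\partial(y-\phi\bar y)$ has entries $O(R)$, since only the boundary arcs create imbalance. As $D$ is connected, $y-\phi\bar y$ differs from a circulation by $O(R)$ on each arc. The sums of $y$ over colors 0 and $i$ therefore differ by $O(R)$. It follows that

$$r^\top x^i\le K\cdot bR/K+O(R)=O(R),$$

and the gap is again $\Omega(K)$.

For the cube, balance on the set of nodes with $z_0=0$ gives $|x|\le r^\top x+O(R)$ for every $x\in\mathcal L$. The conclusion for throughput follows. □

### A.6 Proof of Theorem 1

*Proof.* For the lower bound in (i), apply Proposition 5 to the template with three colors. For (ii) and (iii), apply it to the cube, which is allowed because $p\le2^{j+1}-3$. In each case, take $K$ as large as the bound on $\rho$ or $m$ permits.

For the upper bounds, let $x\in\mathcal C_p\subseteq\mathcal C_1$ and write $z=z^*$.

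**(1) Arbitrary rewards.** Let $\tau=\sqrt\rho$. Proposition 2 and (2) give

$$r^\top x=r^\top f^\tau+r^\top h^\tau\le\tau\Lambda(1)+(\rho-\tau)\Lambda(\tau)\le(2\sqrt\rho-1)z.$$

This proves (i), and also (ii) when $j=2$.

**(2) Throughput with $j=2$.** No $s$–$t$ path has all its capacities above $z$. The flow $h^z$ uses only arcs of capacity above $z$, so $|h^z|=0$. If $G$ is acyclic, then $h^z=0$, and hence

$$x_e\le z\qquad\forall e\in A. \tag{6}$$

For any $\tau,\tau'>0$, measuring $f^{\tau'}$ across $S(\tau)$ gives

$$|f^{\tau'}|\le m\tau+\tau'\Lambda(\tau)\le m\tau+\tau'z/\tau.$$

Taking $\tau'=z$ and $\tau=z/\sqrt m$ yields $|x|\le2\sqrt m\,z$.

If $G$ is acyclic, (6) also gives $|h^{\tau'}|\le z\Lambda(\tau')\le z^2/\tau'$. Taking $\tau'=zm^{-1/3}$ and $\tau=zm^{-2/3}$ yields $|x|\le3m^{1/3}z$.

**(3) Throughput with $j\ge3$.** Here $p\ge2^j-2$. Given $\tau_1\le\dots\le\tau_j$, partition $V$ according to membership in $S(\tau_1),\dots,S(\tau_j)$. Let $W$ and $W'$ be the parts containing $s$ and $t$. The other parts form a family $\mathcal E$ of at most $2^j-2$ supernodes. Thus $x$ is a convex combination of points $x'\in\mathcal S_{\mathcal E}$.

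Contract all parts and delete loops. Each $x'$ decomposes into arc-disjoint trails of constant value, which are closed or have both ends in $\{W,W'\}$. Let $n(\tau)$ count the trails from $W$ to $W'$ of value at least $\tau$. The net outflow of $W$ under $x'$ is at most $\int_0^\rho n(\tau)\,d\tau$, and the average of these net outflows is $|x|$.

Every trail from $W$ to $W'$ leaves every $S(\tau_i)$. Hence $n\le m$, and

$$n(\tau)\le\Lambda(\tau_i)\le z/\tau_i\qquad\text{for }\tau\ge\tau_i.$$

We make three choices of thresholds.

For (ii), let $\lambda=\rho^{1/j}$ and $\tau_i=\lambda^{i-1}$. Only $\Lambda(1)$ arcs leave $S(1)$, so $n\le z$ everywhere. The integral of $n$ is at most $z+j(\lambda-1)z$, as required.

For general networks in (iii), let $\lambda=m^{1/j}$ and $\tau_i=2z\lambda^{i-j}$. Then $n(\tau_j)=0$, and the integral is at most $m\tau_1+(j-1)\lambda z=(j+1)\lambda z$.

For acyclic networks in (iii), let $\lambda=m^{1/(j+1)}$ and $\tau_i=z\lambda^{i-j-1}$. The integral up to $\tau_j$ is at most $m\tau_1+(j-1)\lambda z=j\lambda z$. The remainder is at most the total of $x'$ on the arcs of capacity at least $\tau_j$ that leave $S(\tau_j)$. There are at most $z/\tau_j=\lambda$ such arcs. By (6), this total averages to at most $\lambda z$. Hence $|x|\le(j+1)\lambda z$. □

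### A.7 Proof of Proposition 6

*Proof.* Take $n$ disjoint copies of $H$ and list their edges, copy by copy, as $e_1,\dots,e_L$. Create nodes $\ell_0,\dots,\ell_L$. The light entry is $\ell_0$ and the light exit is $\ell_L$.

For each edge $e_i$ and each of its two endpoints, create a *comb*. This is a path of heavy arcs through new nodes $b_1,b'_1,\dots,b_k,b'_k$, together with light arcs $(\ell_{i-1},b_q)$ and $(b'_q,\ell_i)$ for $q=1,\dots,k$.

Let $h^-$ and $h^+$ be the heavy entry and exit. For each copy $c$, create nodes $h_c^-$ and $h_c^+$. Add $a$ parallel heavy arcs from $h^-$ to $h_c^-$, and $a$ more from $h_c^+$ to $h^+$. For each vertex of copy $c$, link its combs in order by heavy arcs, so that they form a path from $h_c^-$ to $h_c^+$. We call this path the *track* of the vertex. The gadget is acyclic.

(i) In each copy, use the tracks of an independent set of size $a$. Every $e_i$ then has an unused comb, which carries $k$ arc-disjoint paths from $\ell_{i-1}$ to $\ell_i$.

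(ii) In each copy, use a uniformly random set of $a$ of the $2a$ tracks. For each $e_i$, send the other $k$ paths through one of its two combs, chosen uniformly. An arc $(b_q,b'_q)$ is used by each type of path with probability $1/2$. Every other arc is used by at most one path.

(iii) A path that uses only heavy arcs follows an entire track. If there are more than $n\alpha(H)$ such paths, they include the tracks of both endpoints of some edge $e_i$, in some copy $c$. No path can then use an arc leaving $\ell_{i-1}$, because its only continuation is occupied.

Let $S$ consist of $h^-$, the nodes $\ell_0,\dots,\ell_{i-1}$, the new nodes of the combs of $e_1,\dots,e_{i-1}$, the nodes $h^\pm_{c'}$ for $c'<c$, and $h_c^-$. It contains both entries and neither exit. Apart from the unused arcs at $\ell_{i-1}$, the arcs leaving $S$ are $a$ arcs for each copy other than $c$, and one arc of each track of copy $c$. The family thus has at most $a(n-1)+\nu$ members. □

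### A.8 Proof of Theorem 2

We use the following consequence of the PCP theorem [2, 7]. There is a constant $\gamma>0$ for which it is NP-hard, given a graph $H$ on $\nu$ vertices and a positive integer $a\le\nu$, to distinguish $\alpha(H)\ge a$ from $\alpha(H)\le\nu^{-\gamma}a$.

*Proof.* We reduce from distinguishing $\alpha(H)\ge a$ from $\alpha(H)\le\eta a$. In (i) and (ii), $\eta>0$ is an arbitrarily small constant.

(i) Choose the least integer $N_0\ge\nu/\eta$ for which $N_1=\rho N_0$ is an integer, and let $k=aN_1$. Note that $\nu\le\eta k$.

For $n=N_0,\dots,N_1-1$, take a copy of $\Gamma(n,k)$ with heavy capacity $\rho$ and light capacity $N_1/(n+1)$. Identify its two entries, and identify its two exits. Place these gadgets in series, ending at $t$. Join $s$ to the first gadget by $k$ arcs of capacity $\rho$. All intermediate nodes are NSNM.

Suppose that $\alpha(H)\ge a$. Take $aN_0$ trains of size $\rho$, and $a$ trains of size $N_1/n$ for each $n=N_0+1,\dots,N_1$. These are $k$ trains in all. In gadget $n$, route the $an$ largest on heavy arcs. The others fit the light capacity. By Proposition 6(i), this gives an NSNM flow of throughput

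$$k\Big(1+\sum_{n=N_0+1}^{N_1}\frac1n\Big)\ge k\Big(1+\ln\rho-\frac1{N_0}\Big)\ge k(1+\ln\rho-\eta). \tag{7}$$

Suppose instead that $\alpha(H)\le\eta a$, and consider any NSNM flow. It has at most $k$ trains. Call $n$ *busy* if more than $\eta k$ trains have size above $N_1/(n+1)$.

If no $n$ is busy, at most $\eta k$ trains have size above 1. The throughput is then at most $k+\rho\eta k$.

Otherwise, let $n$ be the smallest busy index. By Proposition 6(iii), there are at most $an+\nu$ trains. At most $\eta k$ of them have size above $N_1/n$: this follows from minimality if $n>N_0$, and there are none if $n=N_0$. The throughput is at most

$$(an+\nu)\frac{N_1}{n}+\rho\eta k\le k(1+2\rho\eta). \tag{8}$$

As $\eta\to0$, the ratio of (7) to (8) tends to $1+\ln\rho$. This proves hardness.

For the gap of $\mathcal Q$, let $H$ be complete on $2a$ vertices and let $\eta=1/a$. Then (8) bounds $z^*$. Route the trains used in (7) along the random paths of Proposition 6(ii). Let $\xi_P$ be the expected number of trains that follow the $s$–$t$ path $P$. These weights are feasible in (1), and each train has size at most $\kappa(P)$ for the path it follows. Hence the optimum over $\mathcal Q$ is at least (7). Letting $a\to\infty$ and applying Proposition 1 completes (i).

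(iii) Use the reduction of (i) with $\eta=\nu^{-\gamma}$ and $\rho=\lfloor\nu^\gamma\rfloor$. The number of arcs is polynomial in $\nu$. The ratio of (7) to (8) is at least $(\ln\rho)/3=\Omega(\ln m)$.

(ii) Choose the least integer $n\ge\nu/\eta$ for which $k=\rho an$ is an integer, and let $T=\lceil1/\eta\rceil$. For $1\le g<g'\le T$, take a copy $\Gamma_{g,g'}$ of $\Gamma(n,k)$ with heavy capacity $\rho$ and light capacity 1. Add build locations $B_1,\dots,B_T$. All other intermediate nodes are NSNM.

*Line $g$* starts at $s$ and passes from heavy entry to heavy exit through $\Gamma_{1,g},\dots,\Gamma_{g-1,g}$. It then visits $B_g$, passes from light entry to light exit through $\Gamma_{g,g+1},\dots,\Gamma_{g,T}$, and ends at $t$. Consecutive elements are joined by $an$ arcs of capacity $\rho$ before $B_g$, and by $k$ arcs of capacity 1 after it. The network is acyclic: order the gadgets by second index and then by first index, treating $B_g$ as $\Gamma_{g,g}$.

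If $\alpha(H)\ge a$, Proposition 6(i) lets each line carry $an$ trains of size $\rho$ to its build location, and $k$ unit trains onward. The throughput is $T\rho an$.

Suppose that $\alpha(H)\le\eta a$, and consider any NSNM flow. Let $g^*$ be the largest index for which more than $\eta an$ trains of size above 1 leave $s$ on line $g^*$. Set $g^*=0$ if there is no such index. Each line $g>g^*$ receives at most $an(1+\rho\eta)$ from $s$. If $g^*\ge1$, line $g^*$ receives at most $\rho an$.

It remains to bound the lines $g<g^*$. The trains of size above 1 that start on line $g^*$ cross every $\Gamma_{g,g^*}$ on heavy arcs. By Proposition 6(iii), each of these gadgets carries at most $an+\nu\le an(1+\eta)$ trains.

Consider the part of the network formed by the gadgets $\Gamma_{g,g'}$ and the nodes $B_{g'}$ with $g'<g^*$. All flow sent from $s$ on lines $g<g^*$ enters this part. It can leave only through unit-capacity arcs into the $g^*-1$ gadgets $\Gamma_{g,g^*}$. It therefore totals at most $(g^*-1)an(1+\eta)$.

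The throughput is thus at most

$$Tan(1+\rho\eta)+\rho an\le Tan(1+2\rho\eta).$$

The ratio between the two cases is at least $\rho/(1+2\rho\eta)$, which tends to $\rho$ as $\eta\to0$. □
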